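\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{epigraph}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Parity Proof for a Game of Nontransitive Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players each choose an $n$-sided die with faces in $\{1,\dots,n\}$ and face sum $n(n+1)/2$, and the higher roll wins. We give a short proof of the known theorem that, for $n\neq3$, the only Nash equilibrium in pure strategies has both players choose the standard die. For $n\geq4$ the argument has no cases. One cycle of inequalities shows that the score of a number against an unbeaten die is an affine function of that number. The slope can only be $2$, and parity then forces every number to appear on the die. The proof also gives, for $n\geq4$, a fixed list of $n-1$ dice such that every nonstandard die loses to one of them.
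\end{abstract}

\newpage
\section{Introduction}\setlength{\epigraphwidth}{3in}
\epigraph{I have set my life upon a cast,\\ And I will stand the hazard of the die.}{William Shakespeare,\\ Richard III}

Dice can beat one another in a cycle, as Gardner's account of Efron's dice \cite{gardner} made widely known. This can happen even among dice with the same mean, and \cite{conrey} and \cite{polymath} study how often it does.

Our subject is the game of Hulko and Whitmeyer \cite{hw}, in which two players simultaneously choose $n$-sided dice with faces in $\{1,\dots,n\}$ and face sum $n(n+1)/2$. Their main result is that, for $n\geq4$, the game has exactly one equilibrium in pure strategies: each player takes the standard die, with faces $1,2,\dots,n$. We prove this by a shorter argument that relies on no earlier result. We also recover their corollary that, for $n\geq4$, any nonstandard die can be beaten by moving a single pip on the standard die.

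The result has earlier sources. Finkelstein and Thorp \cite{ft} showed that the standard die ties all others and that, for $n\geq4$, each nonstandard die can be beaten. The theorem also follows from Propositions 6 and 8 of De Schuymer, De Meyer and De Baets \cite{ddd}.\footnote{Our account of these two papers follows \cite{hw}. The step-by-step comparison below is with the later, elementary proof in \cite{hw}; we have not made such a comparison with \cite{ft} or \cite{ddd}.} The closest argument to ours is that of \cite{hw}, from which we take the idea of testing a die against one-pip changes of the standard die by comparing certain numbers $\xi_k$. These ``one-step'' dice were studied earlier in \cite{conrey}. Our score function is an affine rescaling of the one in \cite[Section 3]{polymath}, where the identities \eqref{eq:score} appear in equivalent form. Kronenthal and Traldi \cite{kt} also compare counts of wins and losses, and consider dice that tie every member of a family with fixed face sum.

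The simplification lies in the uniqueness argument. In \cite{hw}, equality of the $\xi_k$ is turned into a system of equations for the multiplicities of the faces. The system is treated in four cases, according to the parity of $n$ and to which multiplicity vanishes. Four further cases then show that unequal $\xi_k$ always allow a legal move of a pip. We replace the first analysis with one bound and one parity observation, and never solve for the multiplicities. We replace the second with a single cycle of legal moves.

Finally, this game belongs with the Colonel Blotto and General Lotto games; see \cite{hart}. A familiar principle there is that an optimal strategy makes the opponent's payoff affine in the amount spent, over the relevant range. The first step of our uniqueness proof is an instance of that principle.

\section{The Basic Game}

Fix a positive integer $n$. A \textbf{die} is a multiset $D=[d_1,\dots,d_n]$ of numbers from $\{1,\dots,n\}$, called its faces, such that
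\[
d_1+\dots+d_n=\frac{n(n+1)}{2}.
\]
A roll shows each of the $n$ faces with probability $1/n$. The \textbf{standard} die is $S_n=[1,2,\dots,n]$.

\begin{example}\label{ex:small}
For $n=1$ and $n=2$ the only die is $S_n$. For $n=3$ there are two dice, $S_3$ and $[2,2,2]$.
\end{example}

\subsection{The Game}

Two players simultaneously choose dice $A$ and $B$ and roll them independently. The higher roll wins, and a fair coin settles equal rolls. A player's payoff is her probability of winning, so the two payoffs add up to $1$. Throughout, equilibrium means Nash equilibrium in pure strategies: a pair of dice such that neither player gains by changing only her own.

Define the \textbf{margin} of $A$ over $B$ by
\[
M(A,B)=\sum_{i=1}^n\sum_{j=1}^n\sgn(a_i-b_j),
\]
where $\sgn(0)=0$. The payoff from playing $A$ against $B$ is
\[
\Pr(A>B)+\frac12\Pr(A=B)=\frac12+\frac{M(A,B)}{2n^2}.
\]
We say that $A$ \textbf{beats} $B$ if $M(A,B)>0$ and \textbf{ties} $B$ if $M(A,B)=0$.

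\begin{theorem}\label{thm}
For every $n\neq3$, the pair $(S_n,S_n)$ is the unique Nash equilibrium in pure strategies.\footnote{Theorem 1 of \cite{hw} is worded for all $n$, but the abstract and the uniqueness proposition of that paper assume $n\geq4$. The value $n=3$ must be excluded: by Example \ref{ex:small} and Proposition \ref{prop:exist}, all four pairs of $3$-sided dice are ties, so all four are equilibria.}
\end{theorem}

For $n\leq2$ there is only one pair of dice. For $n\geq4$, Proposition \ref{prop:exist} gives existence and Proposition \ref{prop:unique} gives uniqueness.

\begin{proposition}\label{prop:exist}
The standard die ties every die. Hence $(S_n,S_n)$ is an equilibrium, and a die played in any equilibrium is beaten by no die.
\end{proposition}

\begin{proof}
A face $b$ is smaller than $n-b$ faces of $S_n$ and larger than $b-1$ of them. So for every die $B$,
\[
M(S_n,B)=\sum_{j=1}^n(n+1-2b_j)=0.
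\]
Thus no deviation from $(S_n,S_n)$ is profitable. Either player can secure $1/2$ by switching to $S_n$, so in any equilibrium both receive exactly $1/2$. A die that beat the opponent's would then be a profitable deviation.
\end{proof}

For distinct $i,j\in\{1,\dots,n-1\}$ with $i\neq j+1$, form the \textbf{one-step} die $G_{i,j}$ from $S_n$ by raising the face $i$ to $i+1$ and lowering the face $j+1$ to $j$. The condition $i\neq j+1$ says that these are two different faces. For $n\geq4$ we shall use only the dice
\begin{equation}\label{eq:list}
G_{1,2},\quad G_{2,3},\quad\dots,\quad G_{n-2,n-1},\quad G_{n-1,1},
\end{equation}
the last of which is defined because $n-1\neq2$.

\begin{proposition}\label{prop:unique}
Let $n\geq4$. If none of the dice \eqref{eq:list} beats the die $B$, then $B=S_n$.
\end{proposition}

\begin{proof}
For $k=1,\dots,n$, let $f(k)=\sum_{j=1}^n\sgn(k-b_j)$ be the score of the number $k$ against $B$. By the definition of $M$ and Proposition \ref{prop:exist},
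\begin{equation}\label{eq:score}
M(A,B)=\sum_{i=1}^n f(a_i)\quad\text{for every die $A$},\qquad \sum_{k=1}^n f(k)=0.
\end{equation}

\emph{The score is affine.} Put $\xi_k=f(k+1)-f(k)$. By \eqref{eq:score} we have $M(G_{i,j},B)=\xi_i-\xi_j$, so the hypothesis reads
\[
\xi_1\leq\xi_2\leq\dots\leq\xi_{n-1}\leq\xi_1.
\]
Hence all the $\xi_k$ equal the same integer $c$.

\emph{Its slope is $2$.} Each face $b$ of $B$ contributes $\sgn(n-b)+\sgn(b-1)$, which is $1$ or $2$, to $f(n)-f(1)=c(n-1)$. As $n\geq4$, this gives
\[
1<\frac{n}{n-1}\leq c\leq\frac{2n}{n-1}<3.
\]
So $c=2$. Since the values of $f$ sum to zero, $f(k)=2k-n-1$.

\emph{Every number is a face.} A sum of $n$ terms, each equal to $\pm1$, has the parity of $n$, whereas $2k-n-1$ does not. So one of the terms $\sgn(k-b_j)$ of $f(k)$ is zero; that is, $k$ is a face of $B$. This holds for each $k=1,\dots,n$, and $B$ has only $n$ faces. Therefore $B=S_n$.
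\end{proof}

This completes the proof of Theorem \ref{thm}. Read in the contrapositive, Proposition \ref{prop:unique} gives Corollary 1 of \cite{hw}, with the winning die drawn from a fixed short list.

\begin{corollary}
For $n\geq4$, every nonstandard die is beaten by at least one of the $n-1$ one-step dice \eqref{eq:list}.
\end{corollary}

To find such a die, run through $\xi_1,\xi_2,\dots,\xi_{n-1},\xi_1$ until a term $\xi_i$ is followed by a smaller term $\xi_j$. Playing $G_{i,j}$ then earns $\frac12+(\xi_i-\xi_j)/(2n^2)$.

\begin{example}
For $n=4$ the list \eqref{eq:list} is $[2,2,2,4]$, $[1,3,3,3]$, $[1,1,4,4]$. Against $B=[2,2,3,3]$ the scores are $-4,-2,2,4$, so $(\xi_1,\xi_2,\xi_3)=(2,4,2)$. The drop from $\xi_2$ to $\xi_3$ selects $G_{2,3}=[1,3,3,3]$, which earns $9/16$.
\end{example}

\end{document}
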